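\documentclass[12pt]{article}
\usepackage{amssymb, amsmath, amsthm}

\def\R{{\mathbf R}}
\DeclareMathOperator{\spd}{sp}
\DeclareMathOperator{\opt}{OPT}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Combinatorial Data Fusion for Travelers\\ with a Small Speed Tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sighting places a traveler in a convex region at a known time. Given a speed
bound, the sets of sightings which one traveler could account for form an
independence system, whose forbidden sets can be arbitrarily large. Darling,
Harris, Phulara and Proos attached two data fusion problems to this system:
keep a compatible set of sightings of maximum weight, or divide named sightings
among several travelers by a minimum weight cut in a graph of names. We
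determine what is gained when the output may exceed the speed bound by a factor
$1+\varepsilon$. Suppose the dimension is fixed, the regions are rational
polytopes, and the norm is polyhedral. For the first problem we attain at least
the optimum weight, in time polynomial in the input size and $1/\varepsilon$.
For the second we attain ratio $O(\varepsilon^{-1}\log |V|)$ on a graph with
vertex set $V$, and $O(1/\varepsilon)$ on a tree. In the Manhattan plane, the
order $1/\varepsilon$ is best possible even on stars, unless \textbf{P = NP}.
With no tolerance, the first problem is NP-hard in that plane, and the second is
NP-hard to approximate within $2^{\log^{1-\beta} n}$ for $n$ sightings and any
fixed $\beta\in(0,1)$.
\end{abstract}

\section{Moving target context}

\subsection{Conflicting sightings}
In the combinatorial data fusion problem of Darling, Harris, Phulara and Proos
\cite{dhpp}, edges are deleted from a weighted graph until no component contains
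a forbidden set. Their example of the need for forbidden sets with more than two
elements, based on a model of Bishop and Darling, concerns a target seen at
sporadic times, each time somewhere in a convex region. When no traveler with
speed at most $B$ fits all the sightings, there are two explanations, and
\cite{dhpp} poses an optimization problem for each.
\begin{enumerate}
\item \textbf{Maximum set of compatible observations: } Some sightings are
wrong. Retain as much weight as one traveler can account for.
\item \textbf{Distinguishing travelers: } Every sighting is right, but the names
attached to them belong to several people. Sort the names into travelers,
contradicting as little evidence of identity as possible.
\end{enumerate}
The complexity of these problems is not examined in \cite{dhpp}. The
approximation algorithms given there start from a list of the forbidden sets,
which here may be exponentially long.

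\subsection{Speed tolerance}
A speed bound is seldom known to the last decimal place. We therefore ask:
\textit{how well can the two problems be solved if our travelers may move at
speed $(1+\varepsilon)B$, while the optimum is still measured at speed $B$?}
Call $\varepsilon$ the \textbf{tolerance}. This kind of comparison is familiar
from scheduling \cite{kp}. Table \ref{t:results} gives the answer in the
Manhattan plane. The algorithms work in every fixed dimension, with constants
and exponents that depend on the dimension.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
Problem & No tolerance & Tolerance $\varepsilon$ \\
\hline
\textsc{Maximum compatible set} & NP-hard & optimum weight attained \\
\textsc{Distinguishing, trees} & hard within $2^{\log^{1-\beta}n}$ &
 ratio $24/\varepsilon$; hard within $1/(4\varepsilon)$ \\
\textsc{Distinguishing, all graphs} & hard within $2^{\log^{1-\beta}n}$ &
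 ratio $O(\varepsilon^{-1}\log|V|)$ \\
\hline
\end{tabular}
\caption{Polynomial time guarantees and NP-hardness for $n$ rational convex
polygons in the Manhattan plane, with $0<\varepsilon\le 1/12$ and fixed
$0<\beta<1$. See Theorems \ref{t:max}, \ref{t:dist}, \ref{t:maxhard} and
\ref{t:disthard}.}\label{t:results}
\end{table}

\subsection{Earlier works}
When every region is a single point, a maximum compatible set is a heaviest path
in an acyclic digraph on the sightings. Custers et al.\ \cite{cus} give fast
algorithms for removing outliers from such data. For regions one may place a
grid in space, but its size depends on the ratio of the region diameters to the
time gaps, which can be exponential in the input size.

With $b$ listed forbidden sets, data fusion is the Steiner multicut problem of
Klein, Plotkin, Rao and Tardos \cite{kprt}. Gupta, Nagarajan and Ravi \cite{gnr}
approximate it within $O(\log|V|\log b)$.

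The closest geometric result is the finiteness theorem of Fefferman and
Shvartsman \cite{fs}, quoted below as Theorem \ref{t:fs}. It allows us to ignore
forbidden sets with more than $2^d$ elements in $\R^d$, at the price of a
constant factor in speed. Shvartsman \cite{shv} obtains the factor $3$ in the
Manhattan plane. Combined with the usual hitting set algorithm, this discards at
most four times the optimum discarded weight, at triple speed. Section
\ref{s:zigzag} shows that no bound on the size of the forbidden sets brings the
speed factor below $2$. Both of our algorithms use the finiteness theorem, but
apply it only to a small correction of a traveler's route, so its constant
affects the running time or the cost instead of the speed.

\section{Problem statement}

\subsection{Observations and travelers}
Fix a dimension $d$ and a norm $\|\cdot\|$ on $\R^d$. The \textbf{observations}
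are pairs $(t_i,K_i)$, $i\in[n]:=\{1,\ldots,n\}$, where $t_1<\cdots<t_n$ and each
$K_i\subset\R^d$ is non-empty, compact and convex. A \textbf{traveler} is a
sequence $p=(p_1,\ldots,p_n)$ in $\R^d$. Its \textbf{speed} is the seminorm
\[
\spd(p):=\max_{1\le i<n}\frac{\|p_{i+1}-p_i\|}{t_{i+1}-t_i}.
\]
By linear interpolation we may also view $p$ as a path in continuous time. The
traveler \textbf{visits} $S\subseteq[n]$ if $p_i\in K_i$ for all $i\in S$. Call
$S$ \textbf{compatible} with $B>0$ if some traveler of speed at most $B$ visits
it.

In all algorithmic statements, the numerical data are rational,
$0<\varepsilon\le1$, and the sets $K_i$ and the unit ball of the norm are
polytopes given by linear inequalities. The $K_i$ need not have interior points.

\textbf{Remark: } For fixed $d$, the Euclidean norm is within a factor
$1+\varepsilon$ of a rational polyhedral norm whose description has size
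polynomial in $1/\varepsilon$. Thus our algorithms also serve for Euclidean
speed, after $\varepsilon$ is rescaled.

\subsection{The two data fusion problems}
In the \textbf{maximum compatible set} problem, observation $i$ has weight
$w_i>0$. We seek a set compatible with $B$ of largest total weight.

In the \textbf{distinguishing travelers} problem, $G=(V,E,w)$ is a graph with
positive edge weights and $|V|\ge2$, and observation $i$ carries a \textbf{name}
$a_i\in V$. A coloring of $V$ is \textbf{$B$-feasible} if, for each color, the
observations whose names have that color are compatible with $B$. Its
\textbf{cost} is the weight of the edges whose ends differ in color. We assume
that the observations of each single name are compatible with $B$, so that
$B$-feasible colorings exist. Let $\opt(B)$ be the least cost of one.

\subsection{Finiteness theorem}
Put $N:=2^d$. The following is the case of \cite[Theorem 1.2]{fs} in which the
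metric space is a finite set of times. The last assertion is
\cite[Theorem 5.2]{shv}, stated there for the maximum norm, which in the plane
is isometric to the Manhattan norm.

\begin{theorem}[Fefferman and Shvartsman]\label{t:fs}
There is an integer $\gamma=\gamma(d)\ge1$ with the following property, for every
norm on $\R^d$ and every $B>0$. If all subsets of at most $N$ members of a finite
set of observations are compatible with $B$, then the whole set is compatible
with $\gamma B$. In the Manhattan plane one may take $\gamma=3$.
\end{theorem}

\subsection{Small forbidden sets do not suffice: counterexample}\label{s:zigzag}
In the Manhattan plane, take observations at times $i/m$, for $0\le i\le m$. The
region is $[0,1]\times\{0\}$ for even $i$, and $[0,1]\times\{1/m\}$ for odd $i$,
except that the first segment is replaced by its left end and the last by its
right end. A traveler who visits all of them covers distance $1$ in each
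coordinate, and so has speed at least $2$. To visit any $k<m$ of them, time $k/m$
suffices for vertical moves at speed $1$, and the rest can be spent moving
horizontally. Hence every $k$ observations are compatible with $1/(1-k/m)$, which
tends to $1$ as $m\to\infty$.

\section{Maximum compatible set by dynamic programming}

\subsection{Goal}

\begin{theorem}\label{t:max}
Fix $d$. For rational polytopes and a polyhedral norm, there is a deterministic
algorithm, running in time polynomial in the input size and $1/\varepsilon$,
which returns a set of observations compatible with $(1+\varepsilon)B$ whose
weight is at least that of every set compatible with $B$.
\end{theorem}

We shall round positions to a short list of candidates. The rounding error can be
far greater than the distance a traveler covers between two observations. To
repair it we follow $d+1$ travelers at once, and arrange that each error is small
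compared with their convex hull. The true traveler is a weighted average of the
$d+1$, and absorbs the errors through small changes in the weights.

\subsection{Convoys}
A \textbf{convoy} is a $(d+1)\times d$ matrix, whose rows are regarded as points
of $\R^d$. For a square matrix $F$, let $|F|$ be the largest $\ell_1$ norm of a
row. This norm is submultiplicative, and
$\|\lambda F\|_1\le\|\lambda\|_1|F|$ for a row vector $\lambda$.

\begin{definition}
A convoy $u$ is an \textbf{$\eta$-perturbation} of a convoy $y$ if $u=(I+F)y$,
where $|F|\le\eta$ and every row of $F$ sums to zero.
\end{definition}

For such an $F$ with $\eta\le1/2$, the geometric series gives
\begin{equation}\label{e:inverse}
(I+F)^{-1}=I+F^*,\qquad |F^*|\le2\eta,
\end{equation}
and the rows of $F^*$ sum to zero. Thus $y$ is a $2\eta$-perturbation of $u$.

\subsection{Algorithm}\label{s:alg}
Set
\[
B':=(1+\varepsilon)B,\qquad \eta:=\frac{1}{3n(d+1)},\qquad
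M:=\left\lceil\frac{32\gamma d^2n^3}{\varepsilon\eta}\right\rceil.
\]
\begin{enumerate}
\item \textbf{Local constraints: } For each $i\in[n]$ and each $T\subseteq[n]$
with $1\le|T|\le N$, compute linear inequalities defining the polytope
\[
R_i(T):=\{p_i:\ \spd(p)\le B',\ p\text{ visits }T\}.
\]
Let $H_i$ be the list of all inequalities obtained for the index $i$.

\item \textbf{Candidates: } Let $V_i$ consist of the points which are the unique
solution of some $d$ members of $H_i$, read as equations. Let $\Gamma_i$ consist
of the convex combinations of at most $d+1$ points of $V_i$ whose coefficients
are multiples of $1/M$.

\item \textbf{Layered digraph: } The nodes of layer $i$ are the convoys with all
rows in $\Gamma_i$. Such a node has reward $w_i$ if all its rows lie in $K_i$, and
reward zero otherwise. Join $y$ in layer $i$ to $y'$ in layer $i+1$ if there are
$\eta$-perturbations $u$ of $y$ and $u'$ of $y'$ such that every row of $u'-u$ has
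norm at most $B'(t_{i+1}-t_i)$.

\item \textbf{Output: } Find a path from layer $1$ to layer $n$ of maximum total
reward. Return the set of layers in which it collects a positive reward.
\end{enumerate}

The polytope $R_i(T)$ is the projection of a system involving only the positions
indexed by $T\cup\{i\}$. At most $dN$ variables have to be eliminated, so
Fourier--Motzkin elimination takes polynomial time for fixed $d$. Since
$|V_i|\le|H_i|^d$ and $|\Gamma_i|\le(|V_i|(M+1))^{d+1}$, the digraph has
polynomial size. Each arc is tested by a linear program. The running time is
therefore as claimed, although its exponent grows rapidly with $d$. Theorem
\ref{t:max} now follows from Lemmas \ref{l:sound} and \ref{l:complete}.

\subsection{From a path to a traveler}

\begin{lemma}\label{l:sound}
For any path $y_1,\ldots,y_n$ through the layered digraph, there is a traveler $p$
of speed at most $B'$ such that each $p_i$ is in the convex hull of the rows of
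$y_i$. In particular the output is compatible with $B'$.
\end{lemma}

\begin{proof}
Let $u_i=(I+F_i)y_i$ and $u_i'=(I+F_i')y_{i+1}$ witness the $i$th arc. Start with
the uniform probability vector $\lambda_1$ on $d+1$ entries, and define row
vectors
\[
\alpha_i:=\lambda_i(I+F_i)^{-1},\qquad \lambda_{i+1}:=\alpha_i(I+F_i').
\]
The entries of each of these vectors sum to $1$. We claim that all are
non-negative, and that $\|\lambda_i-\lambda_1\|_1\le3\eta(i-1)$. Suppose this holds
for $\lambda_i$. By (\ref{e:inverse}), $\|\alpha_i-\lambda_i\|_1\le2\eta$. So
$\alpha_i$ is within $3\eta n=1/(d+1)$ of $\lambda_1$, and is non-negative. Then
$\|\lambda_{i+1}-\alpha_i\|_1\le\eta$, and the claim follows for $\lambda_{i+1}$.

Put $p_i:=\lambda_iy_i$. Then $p_i=\alpha_iu_i$ and $p_{i+1}=\alpha_iu_i'$. Hence
$p_{i+1}-p_i$ is a convex combination of the rows of $u_i'-u_i$, and has norm at
most $B'(t_{i+1}-t_i)$.
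\end{proof}

\subsection{A convoy which is wide at all times}
For the converse we need $d+1$ travelers whose positions are well spread at every
time simultaneously. We select them by maximizing a product of determinants, one
for each time. With a single determinant this is the classical construction of
an Auerbach basis, or barycentric spanner \cite{ak}.

\begin{lemma}\label{l:wide}
Let $P\subset(\R^d)^n$ be non-empty, compact and convex, and put
$P_i:=\{p_i:p\in P\}$. There are $q^0,\ldots,q^d\in P$ such that, for every $i$,
every vector in $P_i-P_i$ has the form
\[
\sum_{a=0}^d\mu_aq^a_i,\qquad\text{where }\sum_a\mu_a=0,\quad
\sum_a|\mu_a|\le8dn^3.
\]
\end{lemma}

\begin{proof}
Choose any $q^0\in P$, and translate so that $q^0=0$. Let $k_i\le d$ be the
dimension of the linear span of $P_i$. Let $D_i$ be the determinant with respect
to some basis of that span, with $D_i:=1$ if $k_i=0$. Define
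\[
D(q^1,\ldots,q^d):=\prod_{i=1}^nD_i(q^1_i,\ldots,q^{k_i}_i).
\]
Each factor is a non-zero polynomial on $(\operatorname{span}P)^d$, and $P^d$ has
interior points in that space. So $D$ does not vanish identically on $P^d$. Choose
$q^1,\ldots,q^d\in P$ to maximize $|D|$. For any $p\in P$ we may then write
\[
p_i=\sum_{a=1}^{k_i}c_{i,a}q^a_i .
\]

Fix $a$, and replace $q^a$ by $(1-s)q^a+sp$. This multiplies $D$ by
\[
f(s):=\prod_{i:\,k_i\ge a}\bigl(1+s(c_{i,a}-1)\bigr).
\]
By maximality, $|f|\le1$ on $[0,1]$. Markov's inequality for polynomials of degree
at most $n$ gives $|f'|\le2n^2$ on $[0,1]$. Since $f(0)=1$, there is no root in
$[0,1/(2n^2))$, and therefore $c_{i,a}-1\ge-2n^2$ in every factor. Also
\[
\sum_{i:\,k_i\ge a}(c_{i,a}-1)=f'(0)\le0,
\]
so $c_{i,a}-1\le2n^2(n-1)$. Thus $|c_{i,a}|\le2n^3$. A vector in $P_i-P_i$ is
consequently a combination of the $d$ vectors $q^a_i-q^0_i$ with coefficients at
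most $4n^3$ in absolute value, which gives the stated form.
\end{proof}

\subsection{From a compatible set to a path}

\begin{lemma}\label{l:complete}
If $S\ne\emptyset$ is compatible with $B$, then some path through the layered
digraph collects the reward $w_i$ for every $i\in S$.
\end{lemma}

\begin{proof}
Let $P$ be the set of travelers of speed at most $B'$ which visit $S$. It is
compact and convex, and contains a traveler $p^*$ of speed at most $B$. Define
\[
W_i:=\bigcap_{T\subseteq S,\ 1\le|T|\le N}R_i(T).
\]
Then $P_i\subseteq W_i$, and $W_i\subseteq K_i$ when $i\in S$. The polytope $W_i$ is
defined by inequalities in $H_i$, so its vertices lie in $V_i$.

\textbf{Step I: $W_i$ is not much wider than $P_i$. }
Let $z\in W_i$. Take the observations in $S\setminus\{i\}$ together with
$(t_i,\{z\})$. Any $N$ of these are compatible with $B'$, by the definition of
$W_i$. Theorem \ref{t:fs} gives a traveler $r$ of speed at most
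$\gamma B'\le2\gamma B$ which visits $S$ and has $r_i=z$. For
$\theta:=\varepsilon/(2\gamma)$, the traveler $(1-\theta)p^*+\theta r$ visits $S$ and
has speed at most $B'$. Thus $(1-\theta)p^*_i+\theta W_i\subseteq P_i$, and
\begin{equation}\label{e:width}
W_i-W_i\subseteq\frac{2\gamma}{\varepsilon}(P_i-P_i).
\end{equation}

\textbf{Step II: rounding. }
Take $q^0,\ldots,q^d$ from Lemma \ref{l:wide}, and let $Q_i$ be the convoy with rows
$q^0_i,\ldots,q^d_i$. By Carath\'eodory's theorem, $q^a_i$ is a convex combination
of vertices $v_0,\ldots,v_d$ of $W_i$, not necessarily distinct. Round the
coefficients of $v_1,\ldots,v_d$ down to multiples of $1/M$, and give the remainder
to $v_0$. The result is a point $y^a_i\in\Gamma_i\cap W_i$. By (\ref{e:width}),
\[
y^a_i-q^a_i\in\frac dM(W_i-W_i)\subseteq\frac{2\gamma d}{M\varepsilon}(P_i-P_i).
\]
Let $y_i$ be the convoy with rows $y^0_i,\ldots,y^d_i$. Since
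$16\gamma d^2n^3/(M\varepsilon)\le\eta/2$, Lemma \ref{l:wide} shows that $y_i$ is an
$(\eta/2)$-perturbation of $Q_i$. By (\ref{e:inverse}), $Q_i$ is an
$\eta$-perturbation of $y_i$. Every $q^a$ has speed at most $B'$, so $Q_i$ and
$Q_{i+1}$ witness an arc from $y_i$ to $y_{i+1}$. For $i\in S$, the rows of $y_i$ lie
in $W_i\subseteq K_i$, and the reward is collected.
\end{proof}

\section{Distinguishing travelers by linear programming}

\subsection{Goal}
One name can occur at many times, so the decisions in this problem cannot be made
in a single sweep of the time axis. We use a linear program instead.

\begin{theorem}\label{t:dist}
Fix $d$. For rational polytopes and a polyhedral norm, a deterministic polynomial
time algorithm finds a $(1+\varepsilon)B$-feasible coloring of cost
\[
O\!\left(\frac{2^d\gamma\log|V|}{\varepsilon}\right)\opt(B).
\]
If $G$ is a tree, the cost is at most $(2^{d+1}\gamma/\varepsilon)\opt(B)$. In the
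Manhattan plane this is $(24/\varepsilon)\opt(B)$.
\end{theorem}

\subsection{Linear programming relaxation}
The relaxation is a lift in the manner of Sherali and Adams \cite{sa}. Its
variables are:
\begin{enumerate}
\item A pseudometric $x:V\times V\to[0,1]$.
\item A traveler $p^v$ for each name $v$.
\item A number $y^{v,T}\in[0,1]$ and a traveler $q^{v,T}$, for each name $v$ and
each $T\subseteq[n]$ with $1\le|T|\le N$.
\end{enumerate}
Write $K_i=\{z:A_iz\le b_i\}$. Minimize $\sum_{\{u,v\}\in E}w(\{u,v\})\,x(u,v)$
subject to the following constraints, for all $v$ and $T$:
\begin{align}
y^{v,T}&\ge1-\sum_{i\in T}x(v,a_i),\label{e:lp1}\\
A_iq^{v,T}_i&\le y^{v,T}b_i\qquad(i\in T),\label{e:lp2}\\
\spd(q^{v,T})&\le y^{v,T}B,\label{e:lp3}\\
\spd(p^v-q^{v,T})&\le(1-y^{v,T})B.\label{e:lp4}
\end{align}
For fixed $d$ this is a linear program of polynomial size.

Its value $L$ is at most $\opt(B)$. Indeed, given a $B$-feasible coloring, let
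$x(u,v)$ be $0$ for names of the same color and $1$ otherwise. Let $p^v$ be a
traveler of speed at most $B$ for the color class of $v$. Take
$(y^{v,T},q^{v,T})$ to be $(1,p^v)$ if all the names $a_i$, $i\in T$, lie in that
class, and $(0,0)$ otherwise. All constraints hold, and the objective equals the
cost of the coloring.

\subsection{Small balls are nearly compatible}
The traveler $p^v$ in a fractional solution need not visit any observation. We use
it as a moving frame of reference, and apply the finiteness theorem in that frame.

\begin{lemma}\label{l:ball}
Put $\delta:=\varepsilon/(2N\gamma)$. For any feasible point of the linear program
and any name $v$, the set $S_v:=\{i:x(v,a_i)\le\delta\}$ is compatible with
$(1+\varepsilon)B$.
\end{lemma}

\begin{proof}
Write $p:=p^v$. Adding (\ref{e:lp3}) and (\ref{e:lp4}) gives $\spd(p)\le B$. Take
$T\subseteq S_v$ with $1\le|T|\le N$, and write $y:=y^{v,T}$, $q:=q^{v,T}$. By
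(\ref{e:lp1}), $y\ge1-N\delta>0$. By (\ref{e:lp2}), the traveler $q/y$ visits $T$.
Moreover
\[
\spd(q/y-p)\le(1/y-1)\spd(q)+\spd(q-p)\le2(1-y)B\le2N\delta B.
\]
Hence any $N$ of the translated observations $(t_i,K_i-p_i)$, $i\in S_v$, are
compatible with $2N\delta B$. By Theorem \ref{t:fs}, all of them are visited by a
traveler $r$ of speed at most $2N\gamma\delta B=\varepsilon B$. Then $p+r$ visits
$S_v$, with speed at most $(1+\varepsilon)B$.
\end{proof}

\subsection{Proof of Theorem \ref{t:dist}}
\begin{proof}
Solve the linear program. By Lemma \ref{l:ball}, a coloring is
$(1+\varepsilon)B$-feasible as soon as each color class lies in an $x$-ball of
radius $\delta$.

\textbf{General graphs: } We use region growing, due to Leighton and Rao and to
Garg, Vazirani and Yannakakis \cite{gvy}; see \cite[Section 8.3]{shm}. Given a
pseudometric $x$ and $\delta>0$, it finds in polynomial time a partition of $V$ into
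subsets of balls of radius $\delta$, such that the edges between parts weigh at
most $O(\delta^{-1}\log|V|)\sum_{e\in E}w(e)x(e)$. The sum is $L\le\opt(B)$. Give
each part its own color.

\textbf{Trees: } Choose a root, and let $\ell(v)$ be the sum of $x(e)$ along the
path from the root to $v$. For $\xi$ uniform in $[0,\delta)$, label $v$ by
$\lfloor(\ell(v)+\xi)/\delta\rfloor$. Delete the edges whose ends have different
labels, and give each component its own color. By the triangle inequality, a
component lies within $x$-distance $\delta$ of its vertex nearest the root. Edge $e$
is deleted with probability at most $x(e)/\delta$, so the expected cost is at most
$L/\delta$. The labels change at no more than $|V|$ values of $\xi$, and we may try
all cases.
\end{proof}

\textbf{Remark: } Multicut is a special case, already for $d=1$ and $B=1$. For the
$j$th terminal pair, observe one name at position $0$ at time $10j$, and the other
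at position $3$ at time $10j+1$. Removing the factor $\log|V|$ would therefore give
a constant factor approximation for multicut, which is NP-hard under the Unique
Games Conjecture \cite[Theorem 8.10]{shm}.

\section{Limitations in the Manhattan plane}
The map $(u,v)\mapsto(u+v,u-v)$ carries the Manhattan norm to the maximum norm. In
this section we work with the latter, in coordinates $(x,y)$, and take $B=1$. Thus
each coordinate may change at rate at most $1$, independently of the other.

\subsection{Maximum compatible set: why tolerance is needed}

\begin{theorem}\label{t:maxhard}
The maximum compatible set problem is NP-hard in the Manhattan plane, even with
unit weights, and with regions which are points or segments. Times and coordinates
are rationals written in binary.
\end{theorem}

\begin{proof}
We reduce from Subset Sum, with positive integers $c_1,\ldots,c_k$ and integer
target $c$. Put
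\[
R:=2\sum_jc_j,\qquad h:=\frac1{4k+3},\qquad\sigma:=\frac h{4R},
\]
and define times $T_1:=3h$ and $T_{j+1}:=T_j+2c_j+4h$. Observe the point $(0,0)$ at
time $0$, and the point $(0,2c)$ at time $T_{k+1}$.

Item $j$ has two \textbf{sides}, $s=1$ and $s=-1$. Put $\tau:=T_j$ for the first, and
$\tau:=T_j+h/4$ for the second. Each side has four observations, whose regions are
the parts of the following lines on which $|y|\le R$.
\[
\begin{array}{l|l}
\text{Time}&\text{Line}\\ \hline
\tau&sx+\sigma y=h\\
\tau+c_j&sx+\sigma y=h+(1+\sigma)c_j\\
\tau+c_j+h&sx-s\sigma y=h+(1+\sigma)c_j\\
\tau+2c_j+h&sx-s\sigma y=h
\end{array}
\]
We claim that some $4k+2$ observations are compatible with speed $1$ if and only if
a subset of the $c_j$ sums to $c$.

Since $|\sigma y|\le h/4$, we have $3h/4\le sx\le5h/4$ on the first and last
segments of a side, and $sx\ge c_j+3h/4$ on the middle two. A middle observation is
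thus at distance at least $c_j+3h/2$ from every observation on the opposite side,
while their times differ by at most $c_j+5h/4$. Such a pair is incompatible. The
two first observations are also incompatible, as are the two last, being $3h/2$ or
more apart in space and $h/4$ apart in time. Therefore a compatible set contains at
most four observations of item $j$, with equality only if they form one side.

Suppose a traveler visits a whole side. Between its first two observations,
$sx+\sigma y$ grows by $(1+\sigma)c_j$ in time $c_j$, which forces the displacement
$(sc_j,c_j)$. Between the last two, the displacement is likewise forced to be
$(-sc_j,sc_j)$. Over these two \textbf{legs}, $y$ grows by $(1+s)c_j$.

A compatible set of size $4k+2$ contains both points and one side of each item. Let
$J$ be the set of items for which that side is $s=1$. The total time outside the
legs is $(4k+3)h=1$. Hence $|2c-2\sum_{j\in J}c_j|\le1$, so $\sum_{j\in J}c_j=c$.

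Conversely, given such a $J$, choose the corresponding sides, follow their legs, and
hold $y$ constant at all other times. Then $0\le y\le R$ throughout, and $y$ ends at
$2c$. Between the two legs of an item, $x$ must change by at most $h/2$ in time $h$.
Before the first item, between items, and after the last, it must change by at most
$5h/2$ in time at least $11h/4$. Speed $1$ suffices.
\end{proof}

\subsection{Distinguishing travelers: why the ratio grows like $1/\varepsilon$}

\begin{theorem}\label{t:disthard}
Consider the distinguishing travelers problem for rational convex polygons in the
Manhattan plane, where $G$ is a star with unit weights. Each of the following tasks
is NP-hard.
\begin{enumerate}
\item For fixed $0<\varepsilon\le1/12$, find a $(1+\varepsilon)B$-feasible coloring of
cost at most $\opt(B)/(4\varepsilon)$.
\item For fixed $0<\beta<1$, find a $B$-feasible coloring of cost at most
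$2^{\log^{1-\beta}n}\opt(B)$.
\end{enumerate}
\end{theorem}

Both parts come from one construction. Take a monotone formula
\[
\Phi=\bigwedge_{l=1}^m\ \bigvee_{j=1}^k\ \bigwedge_{v\in C_{l,j}}v,
\]
where each $C_{l,j}$ is a non-empty set of variables. A set $D$ of variables
\textbf{satisfies} $\Phi$ if for every $l$ there is a $j$ with $C_{l,j}\subseteq D$.

\begin{lemma}\label{l:chain}
From $\Phi$ one can construct in polynomial time an instance with $B=1$ on a unit
weight star, whose leaves are the variables, with the following properties.
\begin{enumerate}
\item If $D$ satisfies $\Phi$, there is a $1$-feasible coloring of cost $|D|$.
\item If $0\le\varepsilon<1/(2k)$, then in any $(1+\varepsilon)$-feasible coloring, the
leaves colored differently from the center satisfy $\Phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
All regions below are intersected with the square $[-2k-1,2k+1]^2$. Each clause $l$
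occupies a time block of length $2k$. Consecutive blocks are separated by time
$4k+2$, which suffices to cross the square, so the blocks can be treated separately.

Within a block let $t\in[0,2k]$ be local time. Define $Z_j:=x+t$ for even $j$, and
$Z_j:=y+t$ for odd $j$. A path has speed at most $1+\varepsilon$ exactly when these
two functions change at rates in $[-\varepsilon,2+\varepsilon]$. The block contains
the following observations.
\begin{itemize}
\item The center is seen at $(0,-1)$ at time $0$, and in $\{Z_k\le k-1\}$ at time $2k$.
\item For $1\le j\le k$, each $v\in C_{l,j}$ is seen in $\{Z_j\ge Z_{j-1}+1\}$, at a
time of its own in $(2j-1,2j)$. Call these observations \textbf{link $j$}.
\end{itemize}

For $1\le j_0\le k+1$, define $u_j:=j$ when $-1\le j<j_0$, and $u_j:=j-1$ when
$j\ge j_0$. Consider the path from $(0,-1)$ which raises $Z_j$ linearly from $u_{j-2}$
to $u_j$ during $[2j-2,2j-1]$, for $1\le j\le k$, and otherwise holds both functions
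constant. It has speed at most $1$ and stays in the square. It visits every link
$j\ne j_0$. If $j_0\le k$, it also visits both observations of the center. Taking
$j_0=k+1$ for a leaf, and $j_0=1$ for the center, shows that each single name is
compatible with $1$.

If $D$ satisfies $\Phi$, give each member of $D$ its own color, and give all other
names the color of the center. In block $l$ choose $j_0$ with $C_{l,j_0}\subseteq D$.
The path above visits all observations of the center's class in that block. This
proves the first assertion.

For the second, suppose that clause $l$ is not satisfied. Then the traveler of the
center's class visits an observation of every link $j$ in that block, say at time
$\tau_j$. With $\tau_0:=0$,
\[
Z_j(\tau_j)\ge Z_{j-1}(\tau_j)+1\ge Z_{j-1}(\tau_{j-1})+1-\varepsilon(\tau_j-\tau_{j-1}).
\]
Since $Z_0(0)=0$, it follows that $Z_k(2k)\ge k-2k\varepsilon>k-1$. This contradicts
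the second observation of the center.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:disthard}]
When all the $C_{l,j}$ are singletons, finding a smallest satisfying set includes
vertex cover in $k$-uniform hypergraphs. Dinur, Guruswami, Khot and Regev \cite{dgkr}
proved that this is NP-hard to approximate within any constant below $k-1$, for each
$k\ge3$. Let $k$ be the largest integer below $1/(2\varepsilon)$. For
$\varepsilon\le1/12$ we have $k\ge5$ and
$k-1\ge1/(2\varepsilon)-2>1/(4\varepsilon)$. Lemma \ref{l:chain} gives the first part.

Dinur and Safra \cite{ds} proved that a smallest satisfying set of a monotone
AND--OR--AND formula of size $s$ is NP-hard to approximate within
$2^{\log^{1-\beta}s}$, for every fixed $\beta\in(0,1)$. By repeating terms we may
give all clauses the same length $k$. The number $n$ of observations in Lemma
\ref{l:chain} is polynomial in $s$, and $\beta$ is arbitrary. The case
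$\varepsilon=0$ of the lemma gives the second part.
\end{proof}

\textbf{Open Problem: } \textit{Both algorithms enumerate sets of $2^d$ observations.
Can Theorem \ref{t:max} be proved with a running time whose exponent is polynomial
in $d$?}

\textbf{Open Problem: } \textit{With no speed tolerance, can the maximum compatible
set in the Manhattan plane be approximated within every constant factor greater than
one in polynomial time?}

\begin{thebibliography}{99}

\bibitem{ak} B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive
routing. \textit{J. Comput. System Sci.} 74 (2008), 97--114.

\bibitem{cus} B. Custers, M. van de Kerkhof, W. Meulemans, B. Speckmann and F. Staals.
Maximum physically consistent trajectories. \textit{ACM Trans. Spatial Algorithms
Syst.} 7 (2021).

\bibitem{dhpp} R. W. R. Darling, D. G. Harris, D. R. Phulara and J. A. Proos. The
combinatorial data fusion problem in conflicted-supervised learning.
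arXiv:1809.08723 (2018).

\bibitem{dgkr} I. Dinur, V. Guruswami, S. Khot and O. Regev. A new multilayered PCP and
the hardness of hypergraph vertex cover. \textit{SIAM J. Comput.} 34 (2005),
1129--1146.

\bibitem{ds} I. Dinur and S. Safra. On the hardness of approximating label-cover.
\textit{Inform. Process. Lett.} 89 (2004), 247--254.

\bibitem{fs} C. Fefferman and P. Shvartsman. Sharp finiteness principles for Lipschitz
selections. \textit{Geom. Funct. Anal.} 28 (2018), 1641--1705. arXiv:1801.00325.

\bibitem{gvy} N. Garg, V. V. Vazirani and M. Yannakakis. Approximate max-flow
min-(multi)cut theorems and their applications. \textit{SIAM J. Comput.} 25 (1996),
235--251.

\bibitem{gnr} A. Gupta, V. Nagarajan and R. Ravi. An improved approximation algorithm
for requirement cut. \textit{Oper. Res. Lett.} 38 (2010), 322--325.

\bibitem{kp} B. Kalyanasundaram and K. Pruhs. Speed is as powerful as clairvoyance.
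\textit{J. ACM} 47 (2000), 617--643.

\bibitem{kprt} P. N. Klein, S. A. Plotkin, S. Rao and \'E. Tardos. Approximation
algorithms for Steiner and directed multicuts. \textit{J. Algorithms} 22 (1997),
241--269.

\bibitem{sa} H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the
continuous and convex hull representations for zero-one programming problems.
\textit{SIAM J. Discrete Math.} 3 (1990), 411--430.

\bibitem{shv} P. Shvartsman. Existence criteria for Lipschitz selections of set-valued
mappings in $\R^2$. arXiv:2306.14042 (2023).

\bibitem{shm} D. P. Williamson and D. B. Shmoys. \textit{The Design of Approximation
Algorithms}. Cambridge University Press, 2011.

\end{thebibliography}

\end{document}
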